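# Exact Discrete Optimal Transport with the Auxiliary Measure Method: How Many Neighbours Random Samples on the Cube Need

Claude

*Autonomous unpublished manuscript*

**Abstract.** The auxiliary measure method of An, Lei and Gu predicts the support of a discrete optimal transport (OT) plan by overlaying two power diagrams, enlarges the prediction by $k$ nearest neighbours, and solves a sparse linear program. Its known guarantee is an additive bound on the cost. We determine when the method is exact. The setting is the squared Euclidean cost, exactly computed diagrams, and two independent samples of size of order $n$ from positive Hölder densities on $[0,1]^d$, with $d\ge2$ fixed. For every fixed positive Hölder auxiliary density, the number of neighbours needed has one of three orders. It is $n$ if the population maps through the auxiliary density do not compose to the Brenier map. Otherwise it is $\log n$, except in the plane when the three densities are not all equal, where it is $\log^2n$. We also show that a slightly smoothed copy of the source sample is an auxiliary measure for which $O(\log n)$ neighbours suffice in all these cases. The proofs rest on a pointwise linearization of the plan between two samples, with error $O((\log n/n)^{1/d})$.

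**Keywords:** Optimal transport, Auxiliary measure, Sparse linear programming, Random matching

## 1 Introduction

An OT problem between two clouds of $n$ points has $n^2$ unknowns, but it has a solution with fewer than $2n$ nonzero entries. A small set of pairs known to contain these entries reduces it to a sparse linear program (LP). This work asks whether semi-discrete OT can supply such a set in advance.

**The Auxiliary Measure Method** Let $\nu_1,\nu_2$ be discrete measures with atoms $x_i$ and $y_j$. An, Lei and Gu [4] transport a continuous measure $\mu$ optimally onto each of them, which gives two power diagrams $\{W_i^1\}$ and $\{W_j^2\}$. They keep the pairs $(i,j)$ whose cells overlap, enlarge this set by $k$ nearest neighbours, and solve the LP on the result.

Their first strategy takes $\mu$ to be the law of the source sample, and their second smooths the sample itself. They bound the square root of the resulting cost by $\mathcal W_2(\nu_1,\nu_2)$ plus twice the distance from $\mu$ to the geodesic between $\nu_1$ and $\nu_2$. This bound does not involve $k$, and it does not say whether the predicted support is correct. Their paper ends by asking for better auxiliary measures.

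**The Exactness Problem** Suppose the atoms are sampled independently from positive Hölder densities $\rho_1,\rho_2$ on a cube, and let $\mu$ be a third such density. Call $\mu$ *compatible* if the Brenier maps $\rho_1\to\mu\to\rho_2$ compose to the Brenier map $\rho_1\to\rho_2$. We prove that the number of neighbours needed for the exact plan has the following order.

| Auxiliary density | $d=2$ | fixed $d\ge3$ |
|---|---|---|
| $\mu=\rho_1=\rho_2$ | $\log n$ | $\log n$ |
| any other compatible case | $\log^2 n$ | $\log n$ |
| not compatible | $n$ | $n$ |

In the plane, sampling noise from all scales accumulates in each transport plan. The overlay saves a logarithm precisely when it reproduces the accumulated noise of the true plan. Bounds on the size of the three displacement fields cannot detect this, so we identify the fields themselves.

**Contribution** In this sampling model, with exactly computed diagrams: **(i)** We prove matching upper and lower bounds for every entry of the table (Thm. 3). In the compatible cases, one LP with $O(n\log n)$ or $O(n\log^2n)$ unknowns returns the exact plan. **(ii)** We show that the second strategy, with a compactly supported kernel of small width, needs only $O(\log n)$ neighbours (Thm. 4). It uses no knowledge of the densities, and in the plane it beats every fixed positive Hölder auxiliary density when $\rho_1\ne\rho_2$. **(iii)** We linearize the OT plan between two samples at all matched pairs simultaneously (Thm. 5).

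## 2 Related Work

Multiscale solvers guess a sparse support and refine it [21,22]. Schmitzer's shielding condition [22] certifies optimality once a solution has been found. Nearest neighbour candidate sets are studied experimentally in [18]. For independent uniform edge costs, Frieze and Sorkin [10] show that the optimal assignment uses only edges of cost $O(\log n/n)$. We know of no earlier exactness theorem for the method of [4].

The study of random geometric matching goes back to Ajtai, Komlós and Tusnády [1]. The bottleneck bounds of [19,11] produce some plan with short edges, which need not be the quadratic optimum. For the empirical optimum, Manole et al. [20] give mean square rates and Segers [23] proves uniform consistency.

Caracciolo et al. [7] proposed to linearize random matching through the Poisson equation. This was justified for the cost in [3] and for the semi-discrete map in [2]. Goldman, Huesmann and Otto developed a large-scale regularity theory that reaches the microscopic scale [14,13,15]. It is the closest precedent for Thm. 5, and we follow its idea of subtracting a local shift at each scale. Those linearization results require one marginal to be uniform, and [15] names the two-sample problem as out of their reach.

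For two samples, Clozeau and Mattesini [8] obtain estimates in expectation. Xu [25] recently determined the expected planar cost up to $o(1)$, using cancellations between a sample and its smoothing. Exactness requires control of every matched pair, which averaged estimates do not give.

Three further tools are borrowed: Simon's blow-up proof of Schauder estimates [24], the $\chi^2$ mixture method of nonparametric testing [17], and elliptic duality applied to a coupling, as used for regularized OT in [16]. The main new ingredient is Lemma 6, which shows that the mean displacement of a fully discrete plan agrees locally with the mean slope of its potential.

## 3 Optimal Transport Theory

This section fixes the model, recalls two classical theorems, and states the results.

**Sampling Model** Fix $d\ge2$, $\Lambda\ge1$ and $\Omega=[0,1]^d$. A probability density on $\Omega$ is *regular* if it is Hölder continuous and strictly positive. Let $\rho_1,\rho_2$ be regular, and let $x_1,\dots,x_m\sim\rho_1$ and $y_1,\dots,y_n\sim\rho_2$ be independent, with $m\le\Lambda n$. The *weighted samples* are
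$$\nu_1=\sum_i\nu_i^1\delta_{x_i},\qquad \nu_2=\sum_j\nu_j^2\delta_{y_j}.$$
The weights of each are deterministic, positive, at most $\Lambda/n$, and sum to one. The cost is $|x-y|^2$. Put
$$\lambda=\log n,\qquad h=n^{-1/d},\qquad s=h\lambda^{1/d},\qquad \bar s=\begin{cases}h\lambda,&d=2,\\ s,&d\ge3.\end{cases}$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $\Lambda$ and the densities. "With high probability" (w.h.p.) means with probability $1-O(n^{-10})$.

**Reflection** The reflections in the faces of $\Omega$ generate a group with fundamental domain $\Omega$. We use it to extend measures to $\mathbb R^d$, and we extend plans by reflecting both coordinates together. The extensions descend to $\mathbb T=\mathbb R^d/2\mathbb Z^d$.

A *potential* of an optimal plan is a convex function $\varphi$ on $\mathbb R^d$ such that $\varphi-|x|^2/2$ is reflection invariant and $\partial\varphi$ contains the support of the extended plan. Every Kantorovich dual solution $g$, extended invariantly, gives a potential through
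$$\tfrac12|x|^2-\varphi(x)=\inf_y\big(\tfrac12|x-y|^2-g(y)\big).$$
Indeed, for $x,y\in\Omega$ no image of $y$ is closer to $x$ than $y$ itself. The Legendre transform $\varphi^*$ is a potential of the reversed plan.

**Theorem 1 (Brenier [5], Cordero-Erausquin [9]).** *Between two regular densities the potential $\varphi_0$ is unique up to a constant. It is uniformly convex and $C^{2,\alpha}$ for some $\alpha>0$.*

This is the periodic regularity theorem applied to the extended densities. We fix one $\alpha\in(0,1)$ that serves for all densities and maps below.

**Theorem 2 (Jörgens–Calabi–Pogorelov; Caffarelli–Li [6]).** *Let $\psi$ be smooth, uniformly convex, and equal to a quadratic polynomial outside a compact set. Let $\tilde\psi$ be convex on $\mathbb R^d$, with $\det D^2\tilde\psi=\det D^2\psi$ in the Alexandrov sense and $\tilde\psi-\psi=o(|x|^2)$. Then $\tilde\psi-\psi$ is affine.*

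To obtain this form, put $f=\det D^2\psi$. By [6, Thm. 1.2], $\tilde\psi$ is a quadratic polynomial plus $o(1)$ at infinity, apart from a logarithmic term in $d=2$ proportional to $\int(f-f(\infty))$. That integral vanishes here, and the comparison principle concludes.

We also use the following fact. If a coupling of $f\,dx$ and $dx$ is supported in $\partial\tilde\psi$, then $\det D^2\tilde\psi=f$ in the Alexandrov sense. This holds because almost every vector is a subgradient at no more than one point.

**Sparse Discrete OT Problem** Let $N_k(x_i)$ consist of $x_i$ and its $k$ nearest neighbours in its own sample, and define $N_k(y_j)$ likewise. For a set $S$ of index pairs, put
$$S_k=\{(i,j):\ x_{i'}\in N_k(x_i)\text{ and }y_{j'}\in N_k(y_j)\text{ for some }(i',j')\in S\}.$$

**Definition 1.** *$S_k$ is* exact *if it contains the support of an optimal plan between $\nu_1$ and $\nu_2$. Equivalently, the LP restricted to $S_k$ returns an optimal plan.*

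Let $T$ be the Brenier map from $\rho_1$ to $\rho_2$. For a regular $\mu$, let $G_l$ be the Brenier map from $\rho_l$ to $\mu$. Then $\mu$ is compatible if $G_2\circ T=G_1$. Every point of the geodesic from $\rho_1$ to $\rho_2$ is compatible, including the endpoints.

**Theorem 3.** *Let $\mu$ be regular, let $W_i^1,W_j^2$ be the closed cells of the OT maps from $\mu$ to $\nu_1,\nu_2$, and let $S=\{(i,j):W_i^1\cap W_j^2\ne\emptyset\}$. Put*
$$k_n=\begin{cases}n&\text{if $\mu$ is not compatible},\\ \log^2n&\text{if $\mu$ is compatible, $d=2$, and $\mu,\rho_1,\rho_2$ are not all equal},\\ \log n&\text{otherwise}.\end{cases}$$

*(a) There is a constant $C$ such that, for $k\ge Ck_n$, w.h.p. $S_k$ is exact and $|S_k|=O(nk)$.*

*(b) If $k=o(k_n)$, the probability that $S_k$ is exact tends to zero.*

A *kernel* is a deterministic probability measure $\kappa$ on the ball $B(0,s)$ that is invariant under sign changes of the coordinates. For a weighted sample $\nu$, let $\nu^\kappa$ be $\nu*\kappa$ folded back into $\Omega$ by reflection.

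**Theorem 4.** *Let $\kappa$ be an absolutely continuous kernel, let $W_j$ be the closed cells of an optimal power diagram from $\nu_1^\kappa$ to $\nu_2$, and let $S=\{(i,j):x_i\in W_j\}$. There is a constant $C$, independent of $\kappa$, such that for $k\ge C\log n$, w.h.p. $S_k$ is exact and $|S_k|=O(nk)$.*

**Linearized OT Problem** In this paragraph and in the supplement, $\rho,\rho'$ are any two regular densities, $T=\nabla\varphi_0$ is their Brenier map, and $A=(DT)^{-1}$. The source is $\sigma=\nu^\kappa$, where $\nu$ is a weighted sample of $\rho$ and $\kappa=\delta_0$ is allowed. The target $\sigma'$ is either $\rho'$ or an independent weighted sample of $\rho'$. Put $\tau=T^{-1}_\#\sigma'$.

Fix a base point $x_0\in\Omega$ and write $A_0=A(x_0)$. Take a smooth radial probability density $\eta$ supported in the unit ball, and set
$$\eta_r(x)=r^{-d}(\det A_0)^{-1/2}\,\eta(A_0^{-1/2}x/r).$$
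By Newton's theorem there is a smooth $\chi_r$ supported in $B(0,Cr)$ with
$$\operatorname{div}(A_0\nabla\chi_r)=\eta_r-\eta_{2r},\qquad |D^j\chi_r|\lesssim r^{2-d-j}\quad(j\le3).$$
For a small radius $R$, let $\zeta$ be the vector field on $\mathbb T$ whose component in each coordinate direction $e$ solves
$$\operatorname{div}(\rho A\nabla\zeta_e)=\operatorname{div}\big(\eta_R(\cdot-x_0)\,e\big)\tag{1}$$
and vanishes at a fixed point at distance one from $x_0$. With $\delta(x)=R+\operatorname{dist}_{\mathbb T}(x,x_0)$, the supplement shows that
$$|\zeta|\lesssim\delta^{1-d},\qquad|\nabla\zeta|\lesssim\delta^{-d},\qquad[\nabla\zeta]_{C^\alpha(B(x,\delta(x)/C))}\lesssim\delta(x)^{-d-\alpha}.\tag{2}$$
Now let $\gamma=25+3/\alpha$ and $\beta=1/(8\gamma)$, and let $R\asymp h\lambda^\gamma$ be a power of two. Summing over powers of two $r$, define
$$V_\sigma(x)=\int_{\mathbb T}\zeta\,d(\sigma-\rho)+\frac1{\rho(x_0)}\sum_{s\le r<R}\int\nabla\chi_r(x'-x)\,d(\sigma-\rho)(x'),\tag{3}$$
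and define $V_\tau$ in the same way.

**Theorem 5.** *Fix a deterministic set of at most $n^2$ base points. W.h.p. the following hold for each base point $x_0$ and every potential $\varphi$ between $\sigma$ and $\sigma'$.*

*(a) If $Tz\in\partial\varphi(x)$ and $|x-x_0|\le h\lambda^4$, then*
$$Tz-Tx=V_\tau(z)-V_\sigma(x)+O(s).$$

*(b) The sum in (3) is $O(s\log\lambda)$. Both fields satisfy $|V|\lesssim\bar s$ and $|V(x)-V(x')|\lesssim s\log(2+|x-x'|/s)$.*

*(c) If $y\in\partial\varphi(x)$ and $y'\in\partial\varphi(x')$, then*
$$|(y-Tx)-(y'-Tx')|\lesssim s^{1-\beta}(s+|x-x'|)^\beta.$$
*In particular $s+|y-y'|\asymp s+|x-x'|$.*

The proof is in the supplement.

## 4 Discrete OT Plan with Auxiliary Measure

This section proves the upper bounds. We take the base points to include an $h$-net of $\Omega$. Then Thm. 5(a,b) shows that every $y\in\partial\varphi(x)$ is within $O(\bar s)$ of the image of $x$ under the population map.

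By Chernoff's bound, w.h.p. every ball centred in $\Omega$ with radius $r\in[Cs,1]$ contains $\asymp nr^d$ points of each sample. Hence every set $N_k$ has diameter $O(r_k)$, where $r_k=(\max(k,\lambda)/n)^{1/d}$. The *good event* is the event that these counts hold and that Thm. 5 holds for the problems under discussion.

### 4.1 Fixed Auxiliary Density

*Proof of Thm. 3(a).* Apply Thm. 5 to $(\nu_1,\nu_2)$, $(\nu_1,\mu)$ and $(\nu_2,\mu)$. For the last two, use the Legendre transforms $\varphi_1,\varphi_2$ of the semi-discrete potentials. Then $W_i^1\subset\partial\varphi_1(x_i)$ and $W_j^2\subset\partial\varphi_2(y_j)$.

By Thm. 5(c), applied to $\varphi_1$ and then to $\varphi_2$, any two pairs $(i,j),(i',j')\in S$ satisfy $|y_j-y_{j'}|\lesssim s+|x_i-x_{i'}|$. The targets in one row of $S_k$ therefore lie in a ball of radius $O(r_k)$. This gives $|S_k|=O(nk)$.

If $k\ge n$, then $S_k$ contains all pairs. So assume that $\mu$ is compatible. Let $(x,y)$ be in the support of an optimal plan. Choose any $p$ in the cell of $x$, and a target $y'$ whose cell contains $p$. It suffices to show that $y'\in N_k(y)$.

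The vectors $y-Tx$, $p-G_1x$ and $p-G_2y'$ are all $O(\bar s)$. Since $G_1=G_2\circ T$, we get $|y-y'|\lesssim\bar s$. A ball of this radius contains $O(n\bar s^d)$ targets. This settles every case except $d=2$ with $\mu=\rho_1=\rho_2$.

In that case the three problems have the same kernels in (3). At a base point within $h$ of $x$, Thm. 5(a) gives, up to errors $O(s)$,
$$y-x=V_{\nu_2}(y)-V_{\nu_1}(x),\qquad p-x=-V_{\nu_1}(x),\qquad p-y'=-V_{\nu_2}(y').$$
The source noise cancels, and Thm. 5(b) gives
$$|y-y'|\le|V_{\nu_2}(y)-V_{\nu_2}(y')|+O(s)\lesssim s\log(2+|y-y'|/s).\tag{4}$$
Thus $|y-y'|\lesssim s$, and $O(\lambda)$ neighbours suffice. ∎

The proof uses only one point $p$ from each source cell. Exactness therefore also holds for the Monte Carlo estimate of $S$ in [4], once every source cell has been hit.

### 4.2 Smoothed Source Sample

*Proof of Thm. 4.* Apply Thm. 5 to $(\nu_1,\nu_2)$ and $(\nu_1^\kappa,\nu_2)$. The size bound follows from part (c) as before. We claim that
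$$V_{\nu_1^\kappa}(x)=V_{\nu_1}(x)+O(s).\tag{5}$$
Since $\kappa$ has mean zero, (2) gives $|\zeta*\kappa-\zeta|\lesssim s^{1+\alpha}\delta^{-d-\alpha}$. The first terms in (3) therefore differ by $O(s(s/R)^\alpha)$.

The sum in (3) for $\nu_1^\kappa$ is the $\kappa$-average of translates of the sum for $\nu_1$. The only discrepancy comes from $\rho_1*\kappa-\rho_1=O(s^\alpha)$, and it contributes $O(s^\alpha R)=o(s)$. Thm. 5(b) now gives (5).

Let $(x,y)$ be an optimal pair, and let $y'$ be a target whose cell contains $x$. Subtracting the two instances of Thm. 5(a) and using (5),
$$y-y'=V_\tau(T^{-1}y)-V_\tau(T^{-1}y')+O(s).$$
As in (4), $|y-y'|\lesssim s$, so $y'\in N_k(y)$. ∎

## 5 Lower Bounds on the Number of Neighbours

This section proves Thm. 3(b).

If $k=o(n)$, then on the good event all pairs of $S_k$ lie within $o(1)$ of the graph of $G_2^{-1}\circ G_1$. All optimal pairs lie within $o(1)$ of the graph of $T$. For incompatible $\mu$ these maps differ on an open set, so $S_k$ is not exact. From now on $\mu$ is compatible.

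We plant a perturbation that defeats the method but is statistically invisible. Fix an interior point $x_*$. Choose $J\asymp n^{1/4}$ *sites* $c$ in $B(x_*,n^{-1/(4d)})$, at mutual distances at least $n^{-1/(2d)}$. Add the points $c_1=c$ and $c_2=Tc$ to the base points, and put
$$H_0=DT(x_*),\qquad H_1=DG_1(x_*),\qquad H_2=DG_2(Tx_*).$$

**Lemma 1.** *For each site $c$ and $l=1,2$, let $f_l^c$ be a function on $\Omega$ with integral zero, $|f_l^c|\le\rho_l/2$ and $n\|f_l^c\|_2^2\le\lambda/C$, where $C$ is a large constant. Suppose that for each $l$ the supports belonging to different sites are disjoint. Let $P$ be the law of the samples, and let $P_c$ be their law under the densities $\rho_l+f_l^c$. Then the total variation distance between $P$ and $\bar P=J^{-1}\sum_cP_c$ tends to zero.*

*Proof.* The likelihood ratios $L_c=dP_c/dP$ satisfy
$$\mathbb E L_cL_{c'}=\Big(1+\int\frac{f_1^cf_1^{c'}}{\rho_1}\Big)^m\Big(1+\int\frac{f_2^cf_2^{c'}}{\rho_2}\Big)^n.$$
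This equals $1$ for $c\ne c'$ and is at most $J^{1/2}$ for $c=c'$. So $d\bar P/dP$ has variance at most $J^{-1/2}$. ∎

It therefore suffices to prove failure under $\bar P$, where the good event still has probability tending to one.

### 5.1 The Bound $\log n$

Let $k=o(\lambda)$, and suppose that the probability of exactness stays bounded below along a subsequence.

Choose symmetric matrices $E_1,E_2$ that do not commute, and a large number $D$. Let $\omega_l$ be smooth, supported in $B(0,2D)$, and equal to $x\cdot E_lx/2$ on $B(0,D)$. With $\bar\mu=\mu(G_1x_*)$, set
$$\psi_l(x)=\tfrac12x\cdot H_lx+a\,\omega_l(x),\qquad f_l^c=\bar\mu\,\big(\det D^2\psi_l-\det H_l\big)\Big(\frac{\cdot-c_l}{s}\Big).$$
The functions $f_l^c$ have integral zero. For $a>0$ small in terms of $D$, each $\psi_l$ is uniformly convex and Lemma 1 applies. Moreover $H_1+aE_1$ and $H_2+aE_2$ do not commute, because their commutator is a nonzero polynomial in $a$.

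Let $V^l$ be the field (3) of $\nu_l$ in the problem $(\nu_l,\mu)$, with base point $c_l$. The kernel of $V^l(c_l)$ is $O((s+\operatorname{dist}(\cdot,c_l))^{1-d})$. Under $P_c$ its variance is therefore $O(s^2)$, uniformly in $D$, and its mean has norm at most $s$ if $a$ is small. So $|V^l(c_l)|\le\sqrt D\,s$ with probability $1-O(1/D)$.

Since $ns^d\to\infty$, Chebyshev's inequality also shows that the measures $s^{-d}\nu_l(c_l+s\,\cdot)$ converge vaguely in probability to $\bar\mu\det D^2\psi_l\,dx$. For large $D$ we can thus select a sequence of sites and outcomes along which $S_k$ is exact, the good event and the bounds on $V^l(c_l)$ hold, and this convergence holds. Each rescaled atom has mass $O(1/\lambda)$, so the rescaled diameters of the sets $N_k$ tend to zero locally uniformly.

Rescale $\varphi_l$ so that its subdifferential at $x$ becomes $(\partial\varphi_l(c_l+sx)-G_1c)/s$. By Thm. 5(a,c), a subsequence converges to a convex $\tilde\psi_l$ whose subgradients at $x$ are within $O(\sqrt D+|x|^\beta)$ of $H_lx$. Part (c) also prevents mass from escaping to infinity, so the rescaled plans converge to a coupling of the limit measures. Hence $\det D^2\tilde\psi_l=\det D^2\psi_l$, and Thm. 2 gives
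$$\nabla\tilde\psi_l=\nabla\psi_l+v_l,\qquad|v_l|\lesssim\sqrt D.$$

Fix $x$ in the unit ball. Take sources $x_i$ whose rescaled positions tend to $x$, and partners $y_j$ in an optimal plan supported on $S_k$. Let $(i',j')\in S$ witness that $(i,j)\in S_k$, and take $p\in W_{i'}^1\cap W_{j'}^2$. In rescaled coordinates $x_{i'}\to x$ and $p\to\nabla\tilde\psi_1(x)$. It follows that $y_{j'}$, and with it $y_j$, tends to
$$(\nabla\tilde\psi_2)^{-1}\nabla\tilde\psi_1(x)=(H_2+aE_2)^{-1}\big((H_1+aE_1)x+v_1-v_2\big).$$
The formula holds because its right side has norm $O(\sqrt D)<D$.

This affine map is cyclically monotone on the unit ball, being a limit of optimal pairs. Its matrix must then be symmetric, which forces $H_1+aE_1$ and $H_2+aE_2$ to commute. This is a contradiction. ∎

### 5.2 The Bound $\log^2n$ in the Plane

Let $d=2$ and $k=o(\lambda^2)$, and suppose that the three densities are not all equal. Exchanging the samples if necessary, assume $\mu\ne\rho_2$.

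If $DG_2$ were a scalar matrix everywhere, it would be constant, and $G_2$ would be the identity because it maps $\Omega$ onto $\Omega$. So we may choose $x_*$ with $H_2$ not scalar. The three matrices in $H_1=H_2H_0$ are symmetric, so they commute. Use orthonormal coordinates $(u_1,u_2)$, centred at $c$, in which all three are diagonal.

Let $\omega_0$ be smooth, supported in the unit ball, and equal to $u_1u_2^2/2$ on $B(0,1/2)$. Let $r$ range over the $N\asymp\lambda$ powers of two in $[n^{-2/5},n^{-1/3}]$. With $\mathcal L_l=\operatorname{div}(H_l^{-1}\nabla)$, set
$$\omega(u)=ah\sum_rr^3\omega_0(u/r),\qquad f_1^c=\mathcal L_0\mathcal L_1\omega,\qquad f_2^c=0.$$
The term of $f_1^c$ at scale $r$ is $O(ah/r)$ and is supported in $r/2\le|u|\le r$. Thus $\|f_1^c\|_\infty=o(1)$ and $n\|f_1^c\|_2^2\lesssim a^2\lambda$. Lemma 1 applies for a small constant $a$.

Let $\zeta^0,\zeta^1$ be the fields (1) at base point $c$ for the problems $(\nu_1,\nu_2)$ and $(\nu_1,\mu)$. Put $U_l=\int_{\mathbb T}\zeta^lf_1^c$. The mirror images of $f_1^c$ contribute $o(h)$.

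On the support of $\omega$, the coefficients in (1) differ from their values at $x_*$ by $O(n^{-\alpha/8})$. Also $|D^3\omega|\lesssim h\lambda$ and $\|\nabla\zeta^l\|_1\lesssim\lambda$. Integrating by parts and using (1),
$$U_0=-\frac{(\eta_R*\nabla\mathcal L_1\omega)(c)}{\rho_1(x_*)}+o(h)=-\frac{ahN}{\rho_1(x_*)}\,\frac{e_1}{(H_1)_{22}}+o(h).$$
Here we used that $\omega=ahNu_1u_2^2/2$ on the support of the mollifier. The same computation gives $U_1$, with $(H_0)_{22}$ in place of $(H_1)_{22}$. Therefore
$$|H_2U_0-U_1|=\frac{ahN}{\rho_1(x_*)(H_0)_{22}}\left|\frac{(H_2)_{11}}{(H_2)_{22}}-1\right|+o(h)\gtrsim h\lambda.\tag{6}$$

Write $\equiv$ for equality up to $o(h\lambda)$. Under $P_c$ the first term of each field (3) has standard deviation $O(h\lambda^{1/2})$. On the good event the second term is $O(s\log\lambda)$. So, with probability tending to one, each field is $\equiv$ the mean of its first term.

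Suppose that $S_k$ is exact. Take an optimal pair $(i,j)\in S_k$ with $|x_i-c|\lesssim s$, a witness $(i',j')\in S$, and a point $p$ common to the two witness cells. Since $r_k=o(h\lambda)$, we have $x_{i'}\equiv x_i$ and $y_{j'}\equiv y_j$. Thm. 5(a) gives
$$y_j-Tx_i\equiv-U_0,\qquad p-G_1x_i\equiv-U_1,\qquad p-G_2y_j\equiv0.$$
With $G_1=G_2\circ T$ these imply $H_2U_0\equiv U_1$, contradicting (6). This completes the proof of Thm. 3. ∎

## 6 Conclusions

For samples from regular densities on a cube, the auxiliary measure method becomes exact once $k$ reaches the order given in Thm. 3, and no smaller order suffices. Moving a fixed auxiliary density along the geodesic does not change this order. Adapting the auxiliary measure to the sample can save a logarithm in the plane.

The constants come from a compactness argument and are not explicit. We have not treated approximate power diagrams, the time needed to compute the diagrams, unbounded supports, or growing dimension.

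## Supplement: Proof of Theorem 5

Let $\pi$ be an extended optimal plan with potential $\varphi$. We regard it as a coupling of $\sigma$ and $\tau$, with points $(x,z)$. Put
$$w=\varphi-\varphi_0,\qquad\partial w(x)=\partial\varphi(x)-Tx,\qquad M=\operatorname{Lip}(w),\qquad q=Tz-Tx\in\partial w(x).$$
Convexity and periodicity give $M\lesssim1$.

Each piece of source mass comes from an atom $\bar x$ of the extended sample $\nu$. We carry $\bar x$ as an extra coordinate of $\pi$, drawn from its conditional law given $x$. Given $\bar x$, the law of $x-\bar x$ is $\kappa$. Side lengths of dyadic boxes are rounded to powers of two.

### A. Sampling Estimates

Let $f$ be bounded, with support of bounded diameter, and let $u\ge1$. Bernstein's inequality gives, with probability at least $1-2e^{-u}$,
$$\Big|\int f\,d(\sigma-\rho)\Big|\lesssim\|f\|_2\sqrt{u/n}+\|f\|_\infty u/n+s^\alpha\min(\|f\|_1,\,s\|Df\|_1).\tag{7}$$
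The last term is absent when $\kappa=\delta_0$. It bounds the smoothing bias
$$\int f\,(\rho*\kappa-\rho)=-\frac12\iint\big(f(x+v)-f(x)\big)\big(\rho(x+v)-\rho(x)\big)\,dx\,d\kappa(v).$$
By union bounds, the following hold w.h.p. The first two also hold with $\tau$ or $\nu$ in place of $\sigma$.

**(D1)** Every dyadic cube $Q$ of side $r\in[s,1]$ satisfies $|\sigma(Q)-\rho(Q)|\lesssim sr^{d-1}$.

**(D2)** If such a cube is divided into cubes $Q'$ of side $\varepsilon_0\asymp s\lambda^{-1/(2d)}$, then $\sum_{Q'}|\sigma(Q')-\rho(Q')|\lesssim r^d(\lambda^{-1/4}+s/r)$.

**(D3)** Every dyadic box $Q\subset\Omega$ with $|Q|\ge s^d$ contains $O(n|Q|)$ atoms of $\nu$ and satisfies $|\nu(Q)-\rho(Q)|\lesssim(s^d|Q|)^{1/2}$.

For (D2), apply (7) to all signed sums of the indicators of the $Q'$, with $u=C((r/\varepsilon_0)^d+\lambda)$.

Let $\xi$ be supported in a ball of radius $r\in[s,C]$, with $\operatorname{Lip}\xi\lesssim1/r$. Telescope its piecewise constant approximations from scale $s$ to scale $r$. By (D1) each step costs $O(sr^{d-1})$, so
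$$\Big|\int\xi\,d(\sigma-\rho)\Big|+\Big|\int\xi\,d(\tau-\rho)\Big|\lesssim sr^{d-1}\log(2r/s).\tag{8}$$

*Proof of (2).* The energy estimate gives $\|\nabla\zeta_e\|_2\lesssim R^{-d/2}$. Suppose that $\delta=\delta(x)$ is much larger than $R$. Let $f$ be a vector field supported in $B(x,\delta/C)$, and solve $\operatorname{div}(\rho A\nabla v)=\operatorname{div}f$ on $\mathbb T$. The interior gradient estimate near $x_0$ gives
$$\Big|\int f\cdot\nabla\zeta_e\Big|=\Big|\int\eta_R(\cdot-x_0)\,e\cdot\nabla v\Big|\lesssim\delta^{-d/2}\|\nabla v\|_2\lesssim\delta^{-d/2}\|f\|_2.$$
Thus $\|\nabla\zeta_e\|_{L^2(B(x,\delta/C))}\lesssim\delta^{-d/2}$ for every $x$. Interior $C^{1,\alpha}$ estimates [12, Ch. 8] give the last two bounds in (2). Integration along paths gives the first. ∎

*Proof of Thm. 5(b).* By (2) and (7), w.h.p.
$$\Big|\int_{\mathbb T}\zeta\,d(\sigma-\rho)\Big|+\Big|\int_{\mathbb T}\zeta\,d(\tau-\rho)\Big|\lesssim\bar s\tag{9}$$
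for all base points and all powers of two $R\in[s,1/C]$.

Next apply (7) to translates of $\nabla\chi_r$ and $D^2\chi_r$, over a net of polynomially small spacing. W.h.p. the term at scale $r$ in (3) is $O(s)$ and has Lipschitz constant $O(s/r)$. There are $O(\log\lambda)$ scales. For $d\ge3$ the term is in fact $O(s(s/r)^{1/2}+s^{1+\alpha})$, so the sum is $O(s)$. Summing over $r$ proves all the claims. ∎

### B. Large-Scale Regularity

Let $Z$ be the least number in $[s,\infty)$ such that
$$|q-q'|\le Z^{1-\beta}(Z+|x-x'|)^\beta\quad\text{for all }q\in\partial w(x),\ q'\in\partial w(x').\tag{10}$$
Then $Z\le\max(s,2M)$. Write $Z_r=Z^{1-\beta}r^\beta$.

**Lemma 2.** *Assume (D1). Let $q_1\in\partial w(x_1)$, $Z\le r\le1$ and $\Psi(z)=T^{-1}(Tz-q_1)$. Let $\xi$ be smooth and supported in $B(x_1,r)$, with $|\nabla\xi|\lesssim r^{-1}$ and $|D^2\xi|\lesssim r^{-2}$. For a power of two $\varepsilon\le r$, put $\mathcal D=r^{-d}\sum_Q|\sigma(Q)-\rho(Q)|$, summing over dyadic cubes of side $\varepsilon$ that meet this ball. Then*
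$$\rho(x_1)\int\nabla\xi\cdot A(x_1)\nabla w\,dx=\int\xi\circ\Psi\,d(\tau-\rho)-\int\xi\,d(\sigma-\rho)+O(r^{d-1}\mathcal E),$$
*where $\mathcal E=Z_r^2/r+Mr^\alpha+\varepsilon+Z_r\mathcal D$.*

*Proof.* On the support of $\pi$ we have $\Psi(z)=T^{-1}(Tx+q-q_1)$. By (10), if $x$ or $\Psi(z)$ lies in $B(x_1,r)$, then $|x-x_1|\lesssim r$ and $|q-q_1|\lesssim\min(Z_r,M)$. Taylor's formula gives
$$\int\xi\circ\Psi\,d\tau-\int\xi\,d\sigma=\int\nabla\xi(x)\cdot A(x_1)(q-q_1)\,d\pi+O\big(r^{d-1}(Z_r^2/r+Mr^\alpha)\big).$$

Over a cube $Q$, the last integrand is $O(Z_r/r)$. Its oscillation is $O\big((\operatorname{diam}\partial\varphi(Q)+\varepsilon)/r\big)$. Convexity gives
$$\operatorname{diam}\partial\varphi(Q)\lesssim\varepsilon^{1-d}\Delta\varphi(3Q).$$
Indeed $|D^2\varphi|\lesssim\Delta\varphi$, so by Poincaré's inequality $\varphi$ has mean distance $O(\varepsilon^{2-d}\Delta\varphi(3Q))$ from an affine function on $3Q$. The interior Lipschitz bound for convex functions then applies.

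By (10), $\Delta\varphi(B(x_1,Cr))\lesssim r^d$. Hence $\sum_Q|Q|\operatorname{diam}\partial\varphi(Q)\lesssim\varepsilon r^d$. Cube by cube, we may therefore replace $(q,d\pi)$ by $(\nabla w,d\rho)$, at a total cost $O(r^{d-1}(\varepsilon+Z_r\mathcal D))$. Freezing $\rho$ at $x_1$ costs $O(r^{d-1}Mr^\alpha)$. The term containing $q_1$ then integrates to zero.

Finally, with $\tilde\xi=\xi\circ T^{-1}$,
$$\int(\xi\circ\Psi-\xi)\,d\rho=\int\tilde\xi(y)\big(\rho'(y+q_1)-\rho'(y)\big)dy=\int\big(\tilde\xi(y-q_1)-\tilde\xi(y)\big)\big(\rho'(y)-\rho'(Tx_1)\big)dy.$$
This is $O(r^{d-1}Mr^\alpha)$, by the first expression if $|q_1|\ge r$ and by the second otherwise. ∎

**Lemma 3.** *On (D1), $Z\lesssim s$. Hence Thm. 5(c) holds.*

*Proof.* Otherwise there is a sequence of configurations with $Z/s\to\infty$, and necessarily $n\to\infty$. The marginals converge weakly to $\rho$ and $\rho'$. By uniqueness, $\varphi\to\varphi_0$ locally uniformly up to constants. Since $\varphi_0$ is $C^1$, we get $M\to0$, and so $Z\to0$.

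We first show that
$$M=o(Z^{1-\beta}).\tag{11}$$
On the support of $\pi$,
$$w(z)-w(x)\ge\varphi_0(x)-\varphi_0(z)-Tz\cdot(x-z)\gtrsim|q|^2.$$
Integrating over a period and using (8) gives $\int|q|^2d\pi\lesssim Ms\lambda$. If (11) failed along a subsequence, (10) would give $|q|\ge M/2$ on a ball of fixed radius. Then $s^{1-\beta}\lesssim M\lesssim s\lambda$, which is impossible.

Inequality (10) fails with $Z/2$ in place of $Z$. So there are $q_1\in\partial w(x_1)$ and $q_2\in\partial w(x_2)$ with
$$|q_1-q_2|\ge Z_r/2,\qquad r=Z+|x_1-x_2|.\tag{12}$$
By (11), $r\to0$. Pass to a subsequence along which $x_1$ converges, and let $H$ be the limit of $DT(x_1)$.

*Case 1: $r/Z$ is bounded.* Rescale $\varphi$ so that its subdifferential at $x$ becomes $(\partial\varphi(x_1+Zx)-Tx_1-q_1)/Z$. By (10), a subsequence converges to a convex $\tilde\psi$ whose subgradients at $x$ are within $(1+|x|)^\beta$ of $Hx$.

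By (D1) and $Z/s\to\infty$, the rescaled $\sigma$ and $\tau$ converge to the same multiple of Lebesgue measure. By (10) no mass escapes from the rescaled plans. Hence $\det D^2\tilde\psi=\det H$, and Thm. 2 shows that $\nabla\tilde\psi(x)-Hx$ is constant. Subdifferentials converge locally uniformly when the limit is $C^1$. So $|q_1-q_2|=o(Z)$, contradicting (12).

*Case 2: $r/Z\to\infty$.* Put
$$\hat w(x)=\frac{w(x_1+rx)-w(x_1)-rq_1\cdot x}{rZ_r}.$$
By (10), its subgradients at $x$ and $x'$ differ by at most $(Z/r+|x-x'|)^\beta$. Along a subsequence they converge locally uniformly to the gradient of a function $v\in C^{1,\beta}$ with $|\nabla v(x)|\le|x|^\beta$. By (12), $\nabla v\not\equiv0$.

Apply Lemma 2, with $\varepsilon\asymp Z$, to any fixed test function rescaled to size $r$, and divide by $r^{d-1}Z_r$. The two integrals on the right tend to zero by (8), because $s\log(2r/s)\lesssim(s/Z)^{1-\beta}Z_r$. The error tends to zero by (11), $\beta\le\alpha$ and $\mathcal D\lesssim s/Z$. Thus $\operatorname{div}(H^{-1}\nabla v)=0$. Liouville's theorem gives $\nabla v\equiv0$, a contradiction. ∎

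### C. Displacement and Slope

Let $L\ge s$. We say that the plan has *defect at most $\theta$ at scale $L$* if, for each coordinate direction $e$, there is a tiling of $\Omega$ by dyadic boxes $Q$ of diameter $O(L)$ with
$$\Big|\int_{\bar x\in Q}q\cdot e\,d\pi-\int_Q\partial_ew\,d\rho\Big|\le\theta|Q|.\tag{13}$$
The same inequality then holds for the reflected boxes.

**Lemma 4.** *Assume (D1) and (13). For any radius $R$ with $C(M+L)\le R\le1/C$,*
$$\Big|(\nabla w*\eta_R)(x_0)-\int_{\mathbb T}\zeta\,d(\tau-\sigma)\Big|\lesssim M\Big(\frac{M+L}R\Big)^\alpha+\theta\lambda.$$

*Proof.* By (2) and $z-x=A(x)q+O(M^{1+\alpha})$,
$$\zeta_e(z)-\zeta_e(x)=A\nabla\zeta_e(x)\cdot q+O(M^{1+\alpha}\delta(x)^{-d-\alpha}).$$
Integrate over a period, using $\int\delta^{-d-\alpha}d(\sigma+\rho)\lesssim R^{-\alpha}$.

Freeze each component of $A\nabla\zeta_e$ on the boxes of the corresponding tiling, apply (13), and undo the freezing. This replaces $(q,d\pi)$ by $(\nabla w,d\rho)$ at cost $O(M(L/R)^\alpha+\theta\int\delta^{-d})$, and $\int\delta^{-d}\lesssim\lambda$. By (1), the resulting integral is $e\cdot(\nabla w*\eta_R)(x_0)$. ∎

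**Lemma 5.** *W.h.p. $M\le M_0:=h\lambda^3$.*

*Proof.* At a minimum of $w$ we have $0\in\partial w$, so Lemma 3 gives $M\lesssim s^{1-\beta}$. For cubes of side $L\asymp s\lambda^2$, Lemma 3 and (D1) give (13) with $\theta\lesssim s\lambda^{2\beta}+M\lambda^{-2}$.

Apply Lemma 4 with a power of two $R\asymp K(M+L)$, where $K$ is a large constant. Use (9) on an $h$-net of base points, and compare $\partial w$ with its local averages by Lemma 3. This gives
$$M\lesssim\bar s+K^{-\alpha}M+s\lambda^{1+2\beta}+M/\lambda+s^{1-\beta}K^\beta(M+L)^\beta.$$
Absorbing the terms that contain $M$ yields $M\lesssim s\lambda^2=o(h\lambda^3)$. ∎

The defect accumulates over $\log n$ scales in Lemma 4. We therefore need it to be much smaller than the spacing $h$. The next lemma achieves this by moving the sample in two ways that have almost the same law. One measures the displacement, and the other measures the slope.

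**Lemma 6.** *W.h.p. the defect at scale $L\asymp h\lambda^{25}$ is $O(h/\lambda)$.*

*Proof.* Take powers of two
$$t\asymp h/\lambda,\qquad b\asymp h\lambda^{10},\qquad\ell\asymp h\lambda^{14},\qquad L\asymp h\lambda^{25}.$$
Note that $M_0\lambda^{-4}\asymp t$. Tile $\Omega$ by flat boxes $Q=I\times Q'$, where $I$ has length $\ell$ in direction $e$ and $Q'$ is a $(d-1)$-cube of side $L$. Fix one box, and let $E\subset Q$ be the slab of thickness $t$ at the lower end of $I$. Define two modifications of $\nu$:

- $\nu^+$ moves every atom in $Q$ by $te$;
- $\nu^\circ$ moves every atom in $E$ by $\ell e$.

Let $\mathcal C$ be the class of convex functions $\psi$ such that $\psi-\varphi_0$ is reflection invariant and $M_0$-Lipschitz. For a finitely supported probability measure $\nu'$, put
$$F(\nu')=\inf_{\psi\in\mathcal C}\Big[\int(\psi-\varphi_0)*\kappa\,d\nu'+\int_\Omega(\psi^*-\varphi_0^*)\,d\sigma'\Big].$$

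*Step 1: the two modifications have nearly the same value.* Condition on $\sigma'$, on which atoms lie in $Q$, on all other atoms, and on the coordinates perpendicular to $e$. By (D3) we may assume that $Q$ contains $N\lesssim n|Q|$ atoms, a polylogarithmic number.

Their $e$-coordinates are independent, with densities within a factor $1+O(\ell^\alpha)$ of the uniform density on $I$. Their joint density is thus at most twice the uniform one, and it suffices to bound failure probabilities under the uniform law.

Under that law, both modifications make these coordinates independent and uniform on $I+t$. Changing one coordinate within this interval changes $F$ by $O(M_0\ell/n)$. McDiarmid's inequality gives, with probability $1-O(n^{-12})$,
$$|F(\nu^+)-F(\nu^\circ)|\lesssim\frac{M_0\ell\sqrt{N\lambda}}{n}\lesssim M_0\ell\,(s^d|Q|)^{1/2}\lesssim t^2|Q|.\tag{14}$$
The last step uses $s^d/|Q|\lesssim\lambda^{-38}$. This event does not depend on the choice of $\pi$ or $\varphi$.

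*Step 2: primal and dual bounds.* By Lemma 5, $\varphi\in\mathcal C$. Put $y=Tz$ and
$$F_0=\int_{\bar x\in\Omega}\big(x\cdot y-\varphi_0(x)-\varphi_0^*(y)\big)\,d\pi.$$
The set $\{\bar x\in\Omega\}$ is a fundamental domain for $\pi$, and $\psi^*-\varphi_0^*$ is invariant. So both integrals in the definition of $F$ can be computed using this part of $\pi$. In particular, $F_0$ is the value of the bracket at $\psi=\varphi$ and $\nu'=\nu$.

Apply Young's inequality to the pairs $(x+te\mathbf 1_Q(\bar x),\,y)$. This gives
$$F(\nu^+)\ge F_0+t\int_{\bar x\in Q}q\cdot e\,d\pi-Ct^2|Q|.\tag{15}$$
Choosing $\psi=\varphi$ gives
$$F(\nu^\circ)\le F_0+\int_Eg\,d\nu,\qquad g(x)=(w*\kappa)(x+\ell e)-(w*\kappa)(x).\tag{16}$$

*Step 3: the slab measures the slope.* We have $|g|\le M_0\ell$, $\operatorname{Lip}g\le2M_0$ and $\ell|E|=t|Q|$. Divide $E$ into boxes with one side $t$ and all other sides $b$. By (D3) their relative discrepancies are $O(\lambda^{-4})$, so
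$$\Big|\int_Eg\,d(\nu-\rho)\Big|\lesssim M_0|E|\,(b+\ell\lambda^{-4})\lesssim t^2|Q|.$$
For $(u,x')\in E$ we have $g(u,x')=\int_I\partial_ew(u',x')\,du'+O(M_0s)$. Since $\rho$ varies by $O(L^\alpha)$ on $Q$,
$$\int_Eg\,d\rho=t\int_Q\partial_ew\,d\rho+O\big(M_0t|Q|\,(s/\ell+L^\alpha)\big).$$
This error is also $O(t^2|Q|)$.

Combining these estimates with (14)–(16) and dividing by $t$, we obtain
$$\int_{\bar x\in Q}q\cdot e\,d\pi\le\int_Q\partial_ew\,d\rho+Ct|Q|.$$
Replacing $e$ by $-e$ gives the reverse inequality. A union bound over the boxes and directions finishes the proof. ∎

### D. Proof of Theorem 5(a)

Take $R\asymp h\lambda^\gamma$ as in (3). Let $q=Tz-Tx\in\partial w(x)$ with $|x-x_0|\le h\lambda^4$. The field $\nabla w*\eta_R$ has Lipschitz constant $O(M/R)$. Lemmas 4, 5 and 6 therefore give
$$(\nabla w*\eta_R)(x)=\int_{\mathbb T}\zeta\,d(\tau-\sigma)+O(h).\tag{17}$$

For each scale $r$ in (3), integration by parts gives
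$$e\cdot\big(\nabla w*(\eta_r-\eta_{2r})\big)(x)=\int\nabla w(x')\cdot A_0\nabla\partial_e\chi_r(x'-x)\,dx'.$$
Apply Lemma 2 at $(x,q)$, with radius $Cr$, test function $\xi=r^{d-1}\partial_e\chi_r(\cdot-x)$, and $\varepsilon=\varepsilon_0$.

Replacing $\rho(x)A(x)$ by $\rho(x_0)A_0$ costs $O(MR^\alpha)$. We have $\Psi(z)=x$ and $D\Psi=\mathrm{Id}+O(M^\alpha)$, so replacing $\Psi(z')-x$ by $z'-z$ costs $O(M^\alpha r)$. Using (D2) and Lemma 3, we obtain
$$\rho(x_0)\big(\nabla w*(\eta_r-\eta_{2r})\big)(x)=\int\nabla\chi_r(\cdot-z)\,d(\tau-\rho)-\int\nabla\chi_r(\cdot-x)\,d(\sigma-\rho)+O(\mathcal E_r),$$
where
$$\mathcal E_r=s(r/s)^{2\beta-1}+s\lambda^{-1/(2d)}+s(r/s)^\beta\lambda^{-1/4}+R^{1+\alpha}.$$
The first term sums geometrically to $O(s)$. There are $O(\log\lambda)$ scales, and $(r/s)^\beta\lesssim\lambda^{1/8}$, so the other terms sum to $o(s)$.

At the smallest scale $r\asymp s$, Lemma 3 gives $q=(\nabla w*\eta_r)(x)+O(s)$. Summing over the scales and adding (17) yields $q=V_\tau(z)-V_\sigma(x)+O(s)$. ∎
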